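# Nearly optimal feature maps for symmetric submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Harvey and Iwata approximate every symmetric submodular function on $n$ elements within a factor $\sqrt n$ by the square root of a quadratic. We study how much other features can help. Fix any $N$ real features, and allow any non-decreasing function of any linear combination of them. We prove that some hypergraph cut function cannot be approximated everywhere in this form within a factor better than $\tilde\Omega(\sqrt n/\log N)$. We also prove a matching structural result: for $8\le d\le n^{1/6}$, every symmetric submodular function is within $\tilde O(\sqrt n/d)$ of the square root of a polynomial of degree $d$. Thus, for every factor $\alpha$ between $n^{1/3}\log^6 n$ and $\sqrt n$, the logarithm of the number of features needed is $\sqrt n/\alpha$, up to polylogarithmic factors.

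## 1 Introduction

Submodular functions model diminishing returns in optimization, economics and machine learning. In general they have no short description. Algorithms that learn them therefore work with simpler functions that agree with the target up to a multiplicative factor.

Two basic results of this kind have a common form. Goemans et al. [9] approximate a monotone submodular function within $\sqrt n$ by the square root of a linear function. Balcan, Harvey and Iwata [4] obtain the same factor for *symmetric* submodular functions using the square root of a quadratic. In both cases a set is mapped to features that do not depend on the target, a linear score is computed, and a *link* function is applied to the score. This form allows learning to be reduced to finding a linear separator [3, 4]. The lower bounds in [3, 4] are $\tilde\Omega(n^{1/3})$, so they leave open whether cubic features, other features, or another link would lower the exponent $1/2$.

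In this paper we show that a factor $n^{1/2-\epsilon}$ requires $2^{\tilde\Omega(n^{\epsilon})}$ fixed features. More precisely, with $N\ge2$ features the worst-case factor over all sets is
$$\Omega\left(\frac{\sqrt n}{\log N\cdot\log^{3/2}n}\right).$$
The features and weights are arbitrary real numbers, and the link is any non-decreasing function, which may depend on the target. Hence the representations in [4, 9] are optimal up to polylogarithmic factors, even among those with quasi-polynomially many features.

We complement this bound by extending the structural theorem of [4] to higher degrees. For $8\le d\le n^{1/6}$, the square root of a polynomial of degree $d$ achieves the factor $\tilde O(\sqrt n/d)$. So the lower bound is nearly tight for all factors from $\sqrt n$ down to $\tilde O(n^{1/3})$. Throughout this range, monomials with the square-root link are a nearly optimal choice.

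**Related Work** Barvinok [5] approximates any norm on $\mathbb R^n$ within $O(\sqrt{n/d})$ by the $2d$-th root of a polynomial of degree $2d$, for odd $d\le n$. This applies to symmetric submodular functions through their base polytopes. It needs degree about $n/\alpha^2$ for the factor $\alpha$, whereas we need about $\sqrt n/\alpha$ in our range. Balcan et al. [2] use roots of polynomials to learn XOS functions with few clauses. Devanur et al. [7] study approximation by graph cuts. Feldman and Vondrák [8] study polynomial approximation with additive error under the uniform distribution.

For a single threshold, the number of features needed is measured by sign-rank; see [10] for its role in learning. The closest result is the $2^{\Omega(n^{1/3})}$ bound of Razborov and Sherstov [14] for DNF formulas, which involves no multiplicative gap. If the link is fixed to be the square root, a lower bound of our order can be obtained by the methods developed for set disjointness [13, 15]. The difficulty with an arbitrary link is that it places no bound on the scores. We overcome this by using many thresholds of the same function at once.

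We borrow several tools. The passage from low rank to low degree through the trace norm follows Razborov [13] and Sherstov [15]. The use of Chebyshev polynomials and Markov's inequality follows Nisan and Szegedy [11]. Grouping elements by weight and removing sets greedily appears in [1], and nearly disjoint families are used for lower bounds in [1, 2]. Our recursive cuts are in the spirit of Räcke's decomposition of graphs [12].

## 2 Preliminaries

Logarithms have base 2 unless indicated, and $\tilde O,\tilde\Omega$ hide powers of $\log n$. We call $f:2^V\to\mathbb R$

- *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$;
- *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$;
- *symmetric* if $f(S)=f(V\setminus S)$ for all $S$;
- *of degree at most $d$* if it is a polynomial of degree at most $d$ in the characteristic vector of $S$.

All our submodular functions have $f(\emptyset)=0$. The monotone ones and the symmetric ones are then non-negative, and hence subadditive. For monotone submodular $g$, put $g(S\mid Z)=g(S\cup Z)-g(Z)$. This is monotone submodular in $S$ and non-increasing in $Z$. A *hypergraph cut function* gives the total weight of the hyperedges meeting both $S$ and its complement, where weights are non-negative. It is symmetric and submodular.

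A feature map $\phi:2^{[n]}\to\mathbb R^N$ *represents* a class within a factor $\alpha$ if for every $f$ in the class there are $w\in\mathbb R^N$ and a non-decreasing $\psi:\mathbb R\to\mathbb R$ with
$$\psi(w^{\mathsf T}\phi(S))\le f(S)\le\alpha\,\psi(w^{\mathsf T}\phi(S))\qquad\forall S\subseteq[n]. \tag{1}$$
Our lower bound uses only the following consequence of (1):
$$f(S')>\alpha f(S)\quad\Longrightarrow\quad w^{\mathsf T}\phi(S')>w^{\mathsf T}\phi(S)\qquad\forall S,S'\subseteq[n]. \tag{2}$$

We use the inequality of the Markov brothers [6] in the following form. If a univariate polynomial $p$ has degree at most $D$ and $|p|\le B$ on $[0,1]$, then
$$\frac{|p^{(j)}(\xi)|}{j!}\le\frac{(2D)^{2j}}{(2j)!}\,B\qquad\forall j\ge1,\ \xi\in[0,1]. \tag{3}$$

## 3 Structural results

A linear function overestimates a set that contains many interchangeable elements. We collect such elements into clusters and use a polynomial to cap the contribution of each cluster. This helps when sets of small value meet few clusters, which we arrange by contracting a set of small value. We treat monotone functions first and then reduce the symmetric case to them.

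**Lemma 1.** For every integer $d\ge1$ there is a polynomial $q$ of degree at most $d$ with $\min\{\xi,1\}\le q(\xi)\le2\min\{\xi,1\}$ for all $\xi\in[0,d^2]$.

*Proof.* Let $T_d$ be the Chebyshev polynomial, and put $K(\xi)=(1-T_d(1-2\xi/d^2))/(2\xi)$. This is a polynomial of degree $d-1$. At $\xi=d^2\sin^2\vartheta$ it equals $\sin^2(d\vartheta)/(d^2\sin^2\vartheta)$. Thus $K(0)=1$ and $0\le K(\xi)\le\min\{1,1/\xi\}$ on $[0,d^2]$.

Applying (3) to $K(d^2\xi)-1/2$ gives $|K'|\le1$ on this interval, so $1-K(\xi)\le\min\{\xi,1\}$. Take $q=\xi K+(1-K)$. It is a convex combination of $\xi$ and $1$, and each of its two terms is at most $\min\{\xi,1\}$. ■

**Lemma 2.** Let $g$ be monotone submodular on $n\ge2$ elements, and let $1\le d\le n^{1/6}$ be an integer. Put $\beta=\sqrt n/d$ and $\ell=\lceil\log n\rceil+1$. There is a function $Q$ of degree at most $2d$ such that, for every $S$:

(a) $Q(S)\ge1$ if $g(S)>3\ell^2$;

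(b) $0\le Q(S)\le128\,\ell^2\beta^2g(S)^2$;

(c) $Q(S)\le4n^2$, and $Q(S)=0$ if $g(S)\le1/(4n)$.

*Proof.* Note that $\beta\ge d^2$. We build $Q$ as a sum of non-negative *tests*, each at most $64\beta^2g(S)^2$, which examine disjoint parts of the ground set.

Let $E=\{v:g(\{v\})>1\}$. The first test is $\beta^2q(|S\cap E|/\beta^2)$. It vanishes if $S$ misses $E$. Otherwise it lies between $1$ and $2\beta^2\le2\beta^2g(S)^2$.

Set $Z=\emptyset$ and $W=[n]\setminus E$. We run one stage for each $\delta=1,\frac12,\ldots,2^{1-\ell}$. At the start of a stage, $g(\{v\}\mid Z)\le\delta$ for all $v\in W$. Let $g'=g(\cdot\mid Z)$ for the set $Z$ at that moment.

*Step 1: clusters.* Call $C\subseteq W$ *dense* if $\delta|C|>\beta^2g'(C)^2$. Repeatedly choose a smallest dense set disjoint from those already chosen, and call it a cluster. Let $U_0$ be what is left of $W$. It has no dense subset.

For $s=1,2,4,\ldots,2^{\ell-1}$, let $U_s$ be the union of the clusters with size in $(s/2,s]$, and put $t_s=\sqrt{\delta s}/\beta$. There are at most $2n/s$ such clusters, and each has $g'(C)\le t_s$. All of $U_s$ was available when its first cluster was chosen. Hence no subset of $U_s$ of size at most $s/2$ is dense.

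*Step 2: contraction.* Let $\nu_s(S)$ be the number of clusters in $U_s$ that contain some $v\in S$ with $g(\{v\}\mid Z)>\delta/2$, for the current $Z$. As long as some $s$ and $S$ violate
$$\nu_s(S)\le\frac{4d^2}{t_s}\,g(S), \tag{4}$$
add $S$ to $Z$. Each addition enlarges $Z$, so this process stops.

To bound its cost, consider $\sum_C g(C\mid Z)$ over the clusters in $U_s$. This sum never increases, and it starts at no more than $2nt_s/s=2d^2\delta/t_s$. If $v\in S\cap C$, then
$$g(C\mid Z\cup S)\le g(C\mid Z\cup\{v\})=g(C\mid Z)-g(\{v\}\mid Z).$$
So an addition made for $s$ lowers the sum by at least $\nu_s(S)\delta/2\ge(2d^2\delta/t_s)g(S)$. The sets added for $s$ therefore have total value at most $1$, and $g(Z)$ grows by at most $\ell$ in the stage.

Now remove $R=\{v\in W:g(\{v\}\mid Z)>\delta/2\}$ from $W$. This establishes the invariant for the next stage.

*Step 3: tests.* Write $S_s=S\cap R\cap U_s$. The test for $U_0$ is $\delta|S_0|$, which lies between $g'(S_0)$ and $\beta^2g(S)^2$.

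For $s\ge1$, put $t=t_s$ and $\tau=\max\{t,\delta s/d^2\}$. Summing over the clusters in $U_s$, define
$$L(S)=\sum_C\tau\,q\big(\delta|S_s\cap C|/\tau\big).$$
The arguments of $q$ are at most $d^2$. Since $g'(S_s\cap C)\le\min\{\delta|S_s\cap C|,\tau\}$, Lemma 1 and (4) give
$$g'(S_s)\le L(S)\le\min\left\{2\delta|S_s|,\ \frac{8d^2\tau}{t}\,g(S)\right\}.$$

*Case 1: $\tau=t$.* The test is $L^2$. It is at most $64d^4g(S)^2\le64\beta^2g(S)^2$.

*Case 2: $\tau>t$.* The test is $L$. If $S_s$ is not dense, then $L(S)\le2\beta^2g(S)^2$. If it is dense, we claim that $g(S)\ge t/2$. For $s\ge2$, the set $S_s$ has a subset of size $s/2$, which is not dense, so $g(S)^2\ge t^2/2$. For $s=1$, we have $t<\delta<2g(S)$ because $S$ meets $R$. Since $d^2\tau=\beta^2t^2$, we obtain $L(S)\le8\beta^2t\,g(S)\le16\beta^2g(S)^2$.

There are at most $1+\ell(\ell+1)\le2\ell^2$ tests, which proves (b). A test that sees $r$ elements of $S$ is at most $4r^2$. Every element examined has value greater than $2^{-\ell}>1/(4n)$. These two facts prove (c).

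For (a), suppose that all tests are below $1$. Then $S$ misses $E$, and each of the sets $S_s$ has value at most $1$ conditioned on the final $Z$. Every element still in $W$ has conditional value at most $1/(2n)$. Since $g(Z)\le\ell^2$, subadditivity gives $g(S)\le\ell^2+\ell(\ell+1)+\frac12\le3\ell^2$. ■

**Theorem 3.** Let $g$ be monotone submodular on $n\ge2$ elements, and let $1\le d\le n^{1/6}$ be an integer. There is a non-negative $P$ of degree at most $2d$ such that, for all $S$,
$$\sqrt{P(S)}\le g(S)\le O\left(\frac{\sqrt n}{d}\log^{7/2}n\right)\sqrt{P(S)}.$$

*Proof.* Let $Q_\theta$ be given by Lemma 2 for $g/\theta$. Let $P_0=\sum_\theta\theta^2Q_\theta$, where $\theta$ ranges over the finitely many integer powers of two with $3\ell^2\theta<g(S)\le6\ell^2\theta$ for some $S$. By (a), $P_0(S)\ge g(S)^2/(36\ell^4)$.

By (c), the terms with $\theta\ge4ng(S)$ vanish, and those with $\theta\le g(S)/n$ sum to at most $6g(S)^2$. At most $2\ell+1$ terms remain, so (b) gives $P_0(S)=O(\ell^3\beta^2)\,g(S)^2$. Rescaling $P_0$ gives $P$. ■

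**Lemma 4.** Let $f$ be symmetric submodular on $[n]$, with $n\ge2$, and put $\lambda=\log_{3/2}n$. There is a family $\mathcal V$ of subsets of $[n]$, of total size at most $\lambda n$, and a monotone submodular $g_V$ on each $V\in\mathcal V$, with the following property. If $\sigma_V(S)=\min\{g_V(V\cap S),g_V(V\setminus S)\}$, then
$$f(S)\le\sum_{V\in\mathcal V}\sigma_V(S)\le4\lambda f(S)\qquad\forall S\subseteq[n].$$

*Proof.* We describe one step, for a symmetric submodular $f$ on a set $V$ with $|V|\ge2$. Call a subset *balanced* if its size lies in $[|V|/3,2|V|/3]$. Let $V_1$ minimize $f$ among balanced sets, and put $V_2=V\setminus V_1$ and $c=f(V_1)$. For $A\subseteq V_i$, define
$$f_i(A)=\tfrac12\big(f(A)+f(V_i\setminus A)-c\big),\qquad g_i(A)=\min\{f(B):A\subseteq B\subseteq V_i\}.$$
Then $f_i$ is symmetric submodular on $V_i$. Taking unions and intersections of minimizers shows that the monotone function $g_i$ is submodular. Write $S_i=S\cap V_i$ and set $g_V(S)=g_1(S_1)+g_2(S_2)$. We claim that, for $S\subseteq V$,
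$$0\le f(S)-f_1(S_1)-f_2(S_2)\le\sigma_V(S)\le4f(S). \tag{5}$$

Since $f(V_2\setminus S)=f(S\cup V_1)$, submodularity gives
$$f(S_1)+f(V_2\setminus S)\le f(S)+c. \tag{6}$$
Adding the same inequality with the indices exchanged proves the first part of (5).

For the second part, let $A\subseteq B\subseteq V_1$. Submodularity gives $f(A)-f(A\cup V_2)\le f(B)-f(B\cup V_2)$. By symmetry and subadditivity,
$$f(A)-f_1(A)\le\tfrac12\big(f(B)-f(V_1\setminus B)+c\big)\le f(B).$$
Thus $f(S_1)\le f_1(S_1)+g_1(S_1)$, and likewise for $S_2$. Since $f(S)\le f(S_1)+f(S_2)$, the difference in (5) is at most $g_V(S)$. It is unchanged by complementing $S$, so it is at most $\sigma_V(S)$.

For the third part, we may assume $|S|\le|V|/2$. The sets $S$, $V_1\setminus S$ and $V_2\setminus S$ partition $V$, and the largest of them is balanced. By symmetry and subadditivity, each has value at most $f(S)+f(V_2\setminus S)$. So $c\le f(S)+f(V_2\setminus S)$, and (6) yields $f(S_1)\le2f(S)$. The same holds for $S_2$, which gives $g_V(S)\le4f(S)$.

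Now recurse on $f_1$ and $f_2$, stopping at singletons, where the function is zero. Let $\mathcal V$ consist of the sets that were split. They form at most $\lambda$ levels, and the sets on each level are disjoint. The middle inequality of (5) telescopes to $f(S)\le\sum_V\sigma_V(S)$. The other two show that each level contributes at most $4f(S)$. ■

**Theorem 5.** Let $f$ be symmetric submodular on $[n]$, and let $8\le d\le n^{1/6}$. There is a non-negative $P$ of degree at most $d$ such that, for all $S$,
$$\sqrt{P(S)}\le f(S)\le O\left(\frac{\sqrt n}{d}\log^5n\right)\sqrt{P(S)}.$$

*Proof.* Apply Lemma 4 and discard every $V$ with $g_V(V)=0$. For each remaining $V$, let $\pi_V$ be the vector of marginal values of $g_V$ along some ordering of $V$. Then $\pi_V\ge0$, $\pi_V(V)=g_V(V)$, and $\pi_V(A)\le g_V(A)$ for all $A\subseteq V$.

Draw three independent elements of $V$ from the distribution $\pi_V/g_V(V)$. Given $S$, let $Y_V$ be whichever of $V\cap S$ and $V\setminus S$ receives at most one of the three draws. A side attaining $\sigma_V(S)$ fails to be chosen with probability at most $3(\sigma_V(S)/g_V(V))^2$. Therefore
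$$g_V(Y_V)\ge\sigma_V(S),\qquad\mathbb E\big[g_V(Y_V)^2\big]\le4\sigma_V(S)^2.$$

Let $g$ be the direct sum of the $g_V$ on disjoint copies of their ground sets, padded with null elements to size $\lfloor\lambda n\rfloor$. Let $Y$ be the union of the copies of the $Y_V$. Lemma 4 and the triangle inequality in $L_2$ give
$$f(S)^2\le\mathbb E\big[g(Y)^2\big]\le64\lambda^2f(S)^2.$$

Let $P_0$ be given by Theorem 3 for $g$ and $\lfloor d/8\rfloor$. For fixed draws, each coordinate of $Y$ depends on at most four coordinates of $S$. So $P(S)=\mathbb E[P_0(Y)]/(64\lambda^2)$ has degree at most $d$. Its approximation factor is $8\lambda\cdot O(\sqrt{\lambda n}\,\log^{7/2}n/d)$. ■

## 4 A lower bound for arbitrary features

Theorem 5 uses at most $(n+1)^d$ features. We now show that no features and no link do substantially better. The first ingredient says that a polynomial which is bounded at sparse points must grow slowly in the uniform direction.

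**Lemma 6.** Let $\Delta=\{p\in\mathbb R_+^m:\sum_ap_a\le1/8\}$, and let $u\in\Delta$ have all coordinates $1/(8m)$. Let $H$ be a polynomial of degree at most $D$ with $H(0)=0$. Suppose that, for each $j\ge1$, we have $|H(p)|\le4^jB$ whenever $p\in\Delta$ has at most $j$ non-zero coordinates. Then
$$|H(\xi u)|\le B\big(\cosh(10D\sqrt\xi)-1\big)\qquad\forall\xi\ge0.$$

*Proof.* Let $H_j$ be the homogeneous part of degree $j$. If $p\in\Delta$ has at most $j$ non-zero coordinates, then (3), applied to $\xi\mapsto H(\xi p)$, gives $|H_j(p)|\le(4D)^{2j}B/(2j)!$.

Let $v_1,\ldots,v_j$ be independent, uniformly random non-zero vertices of $\Delta$. Each has mean $u$. The polarization formula for the symmetric multilinear form of $H_j$ gives
$$H_j(u)=\mathbb E\left[\frac1{j!}\sum_{\emptyset\ne I\subseteq[j]}(-1)^{j-|I|}\,|I|^j\,H_j\Big(\frac1{|I|}\sum_{i\in I}v_i\Big)\right].$$
Each argument on the right lies in $\Delta$ and has at most $j$ non-zero coordinates. Since $2^jj^j/j!\le(2e)^j$, we get $|H_j(u)|\le(32eD^2)^jB/(2j)!$. Multiply by $\xi^j$, sum over $j\ge1$, and use $32e<100$. ■

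**Theorem 7.** Let $n\ge2$, $N\ge1$, $\alpha\ge1$ and $\phi:2^{[n]}\to\mathbb R^N$. Suppose that for every hypergraph cut function $f$ on $[n]$ some $w$ satisfies (2). Then
$$\alpha\ge\frac{\sqrt n}{2^{13}\,\lceil\log(N+2)\rceil\,\log^{3/2}n}.$$
The same holds with monotone submodular functions in place of hypergraph cut functions.

*Proof.* Round $\alpha$ up to a power of two, which at most doubles it. Put $M=N+2$ and $k=\lceil\log M\rceil\ge2$. Assume for a contradiction that $n\ge2^{24}\alpha^2k^2\log^3n$. Let $D$ be the smallest power of two exceeding $k\log n$, and put
$$J=\log(8\alpha D),\qquad\rho=1/(2\alpha).$$
Then $n\ge2^{22}\alpha^2D^2\log n$ and $J+3\le\log n$.

From now on we consider only sets that avoid the element $n$. A *block function* is a non-negative combination of functions $S\mapsto\mathbf 1[S\cap B\ne\emptyset]$. It is monotone submodular. On our sets it also equals the cut function of the hypergraph with hyperedges $B\cup\{n\}$. Under either hypothesis, each block function $f$ therefore has a score $h_f=w^{\mathsf T}\phi$ satisfying (2). Define
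$$G_f(t)=\max\{h_f(S):f(S)\le t\}\qquad(t\ge0),$$
and subtract a constant from $h_f$ so that $G_f(0)=0$. All the scores, together with the constants, lie in one space of dimension at most $M-1$. By (2),
$$f(S)\le t\ \Rightarrow\ h_f(S)\le G_f(t),\qquad f(S)>\alpha t\ \Rightarrow\ h_f(S)>G_f(t). \tag{7}$$

Reserve a set $V_0\subseteq[n-1]$ of $\lfloor n/2\rfloor+1$ elements. We first use the other elements to force the increment $G_f(1)-G_f(\rho)$ to be large. We then use $V_0$ to force it to be small on average.

**Claim 8.** There is a block function $f_*$, with blocks outside $V_0$, such that every sum $f$ of $f_*$ and a block function on $V_0$ satisfies
$$0<G_f(2^J)\le M^{J+1}\big(G_f(1)-G_f(\rho)\big).$$

*Proof.* We place $J+1$ gadgets on disjoint sets of elements outside $V_0$. Each gadget has test sets $R_1,\ldots,R_M$ and block functions $g_1,\ldots,g_M$, called its options. Call $f$ *admissible* if it is the sum of one option from each gadget and a block function on $V_0$.

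The first gadget has $2k$ elements, and its test sets are distinct $k$-subsets. Option $g_i$ has a single block of weight $1$, the complement of $R_i$ within the gadget. So $g_i(R_i)=0$, and $g_i(R_j)=1$ for $j\ne i$. By (7), $G_f(1)>0$ for all admissible $f$. We show that, for some $i$, every admissible $f$ using $g_i$ satisfies
$$G_f(1)\le M\big(G_f(1)-G_f(\rho)\big). \tag{8}$$
Otherwise choose a violating $f_i$ for each $i$, and form the $M\times M$ matrix with entries $G_{f_i}(1)-h_{f_i}(R_j)$. By (7), its $i$-th diagonal entry is at least $G_{f_i}(1)$. The other entries of row $i$ lie in $[0,G_{f_i}(1)-G_{f_i}(\rho)]$. The matrix is strictly diagonally dominant and so is non-singular. But its rank is at most $M-1$.

There is one further gadget for each $t=1,2,4,\ldots,2^{J-1}$. Take $M$ words of length $4\alpha k$ over an alphabet of size $12\alpha$, any two of which agree in fewer than $2k$ positions. Such words exist: there are fewer than $4^k$ pairs, and a random pair fails with probability at most
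$$\binom{4\alpha k}{2k}(12\alpha)^{-2k}\le(e/6)^{2k}<4^{-k}.$$
The elements of the gadget are the position–letter pairs and one extra element. Let $R_i$ consist of the extra element and the pairs of word $i$. Put $g_i(S)=t|S\cap R_i|/(2k)$. Then $g_i(R_i)>2\alpha t$, and $0<g_i(R_j)\le t$ for $j\ne i$. For some $i$, every admissible $f$ using $g_i$ satisfies
$$G_f(2t)\le M\,G_f(t). \tag{9}$$
Otherwise choose violating functions $f_i$ as before. Row $i$ of the matrix $(h_{f_i}(R_j))$ has diagonal entry above $G_{f_i}(2t)$ and other entries in $(0,G_{f_i}(t)]$. This again contradicts the rank bound.

The gadgets use $2k+J(48\alpha^2k+1)\le n/2-2$ elements, so they fit. Let $f_*$ be the sum of the options found above. The claim follows from (8) and (9). ■

We now describe the functions on $V_0$. Fix an element $o\in V_0$. For each *level* $T=1,2,4,\ldots,D$, put
$$m_T=4\alpha T,\qquad s_T=2^{16}\alpha D^2/T.$$
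Take an array of new elements with $s_T$ rows and with columns indexed by $\mathbb Z_{8m_T}$. Each array has $2^{21}\alpha^2D^2$ elements and there are at most $\log n$ levels, so they fit in $V_0\setminus\{o\}$. The residues $1,\ldots,m_T$ are the *labels* of level $T$.

Let $\mathcal X=\prod_T(\mathbb Z_{8m_T})^{s_T}$, so that a point of $\mathcal X$ selects one column in every row. For $x\in\mathcal X$, let $S_x$ consist of $o$ and the selected elements. For $y\in\mathcal X$, each level $T$ and label $a$ determine a block, which contains the element in column $y_{T,i}+a$ of each row $i$ of that level. Let $f_y$ be the sum of $f_*$, these blocks with weight $1$, and the block $\{o\}$ with weight $\rho$. Then
$$f_y(S_x)=\rho+\nu(x-y)\le2^J,$$
where $\nu(z)$ counts the pairs $(T,a)$ such that label $a$ occurs among the level-$T$ coordinates of $z$.

Define
$$A(x,y)=\frac{h_{f_y}(S_x)}{G_{f_y}(2^J)},\qquad b(z)=\mathbb E_y\,A(y+z,y),\qquad\Gamma(t)=\mathbb E_y\,\frac{G_{f_y}(\min\{t,2^J\})}{G_{f_y}(2^J)},$$
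where $y$ is uniform. By (7), the entries of $A$ lie in $[0,1]$, and
$$b(z)\le\Gamma(\nu(z)+\rho),\qquad b(z)\ge\Gamma(\rho)\ \text{ if }\nu(z)\ge1,\qquad b(z)\ge\Gamma(T)\ \text{ if }\nu(z)\ge\alpha T. \tag{10}$$
Let $b_0$ be the mean of $b(z)$ over all $z$ with $\nu(z)=0$, and put $\gamma(t)=\Gamma(t)-b_0\le1$. Since $b_0\le\Gamma(\rho)$, Claim 8 gives
$$\gamma(1)\ge M^{-J-1}. \tag{11}$$

**Claim 9.** $\gamma(1)\le8\sqrt M\,2^{-D}$.

Together with (11), this gives $D\le3+k(J+\frac32)\le k(J+3)\le k\log n$, contradicting the choice of $D$. It remains to prove Claim 9.

Expand $b=\sum_\omega c_\omega\omega$ in the characters of $\mathcal X$. The coefficients $c_\omega=\mathbb E_{x,y}[A(x,y)\overline{\omega(x)}\omega(y)]$ are the diagonal entries of $A/|\mathcal X|$ in the orthonormal Fourier basis. That matrix has rank below $M$ and Frobenius norm at most $1$. Its trace norm is therefore at most $\sqrt M$, and so
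$$\sum_\omega|c_\omega|\le\sqrt M. \tag{12}$$

Fix a level $T$, and take $\Delta$ and $u$ from Lemma 6 with $m=m_T$. For $p\in\Delta$, draw $z$ with independent coordinates as follows. A coordinate of level $T$ equals label $a$ with probability $p_a$, and is otherwise a uniform non-label. Coordinates of the other levels are uniform non-labels. Let $F(p)=\mathbb E[b(z)]-b_0$, so that $F(0)=0$.

Conditioned on $\nu(z)=0$, the mean of $b(z)$ is $b_0$. For every other $z$, (10) gives $b(z)\ge b_0$. Consequently
$$0\le F(p)\le\gamma(j+1)\quad\text{if $p$ has at most $j$ non-zero coordinates.} \tag{13}$$

Let $\xi=8m_T/s_T=T^2/(2048D^2)$. The point $\xi u\in\Delta$ has all coordinates $1/s_T$. At this point each label of level $T$ is absent with probability at most $1/e$. So at least $m_T/4=\alpha T$ labels occur with probability at least $1-4/(3e)>1/2$. By (10),
$$F(\xi u)\ge\gamma(T)/2. \tag{14}$$

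Next we approximate $F$ by a polynomial. The mean of $\omega(z)$ is a product over coordinates. Factors from other levels do not depend on $p$ and have modulus at most $1$. A factor from level $T$ equals $1$ if $\omega$ is trivial on that coordinate. Otherwise it is affine in $p$, and it vanishes at $p=u$, where the coordinate is uniform. Its modulus is then at most $2\|p-u\|_1\le1/2$.

Keep only the characters that are non-trivial on at most $D$ coordinates of level $T$. Take the real part of the resulting polynomial in $p$, and subtract its value at $0$. By (12), we obtain a polynomial $H$ of degree at most $D$ with $H(0)=0$ and
$$|H(p)-F(p)|\le\eta:=2\sqrt M\,2^{-D}\qquad\forall p\in\Delta.$$

Finally we combine the levels. Let $\mu=\sup_t2^{-t}\gamma(t)$, where $t$ ranges over $1,2,4,\ldots$ without an upper limit. For $j\ge1$ there is a power of two in $[j+1,2j]$, so $\gamma(j+1)\le4^j\mu$. By (13), Lemma 6 applies to $H$ with $B=\mu+\eta$. We have $10D\sqrt\xi\le T/4$ and
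$$\cosh(T/4)-1\le\tfrac14\big(\cosh(T/2)-1\big)\le2^T/8.$$
Thus (14) gives $\gamma(T)/2\le\eta+(\mu+\eta)2^T/8$, and hence
$$2^{-T}\gamma(T)\le\eta+(\mu+\eta)/4.$$
This holds for every level $T\le D$. It also holds for powers of two above $D$, since there $2^{-T}\le\eta$. Taking the supremum gives $\mu\le2\eta$. Therefore $\gamma(1)\le2\mu\le4\eta$, which proves Claim 9 and the theorem. ■

**Corollary 10.** Let $n$ be sufficiently large and $n^{1/3}\log^6n\le\alpha\le\sqrt n$. Let $N$ be the least dimension of a feature map that represents all symmetric submodular functions on $[n]$ within $\alpha$. Then
$$\Omega\left(\frac{\sqrt n}{\alpha\log^{3/2}n}\right)\le\log(N+2)\le O\left(\frac{\sqrt n\,\log^6n}{\alpha}\right).$$

*Proof.* The lower bound is Theorem 7. For the upper bound, use Theorem 5 with $d=\Theta(\sqrt n\log^5n/\alpha)$. The features are the monomials of degree at most $d$, and the link is $\sqrt{\max\{\cdot,0\}}$. ■

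The lower bound also applies to the PMAC model of [3], in which (1) may fail on sets of total probability $\epsilon$, provided that $\epsilon<1/(2N+2)$.

**Corollary 11.** Fix $\phi:2^{[n]}\to\mathbb R^N$, and let $\alpha\ge1$ be below the bound of Theorem 7. There are a hypergraph cut function $f$ and a distribution on sets under which every hypothesis $\psi(w^{\mathsf T}\phi(\cdot))$, with $\psi$ non-decreasing, violates (1) with probability at least $1/(2N+2)$.

*Proof.* For some $f$, the strict inequalities (2) have no solution $w$. So the origin lies in the convex hull of the corresponding vectors $\phi(S')-\phi(S)$. By Carathéodory's theorem, $N+1$ of them suffice. Every hypothesis then fails on one of the at most $2N+2$ sets involved. Take the uniform distribution on these sets. ■

## 5 Discussion and Open Problems

Theorem 7 concerns a single linear score over features fixed in advance, which is the form of the hypotheses in [3, 4]. It is not a lower bound for all PMAC learners. In particular, it does not restrict algorithms that construct features from the data or combine several separators.

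Our bounds differ by powers of $\log n$, and they do not decide whether polynomially many fixed features can achieve a factor $o(\sqrt n)$. We also do not determine the trade-off for factors below $n^{1/3}$. Theorem 7 remains valid there, but Case 1 of Lemma 2 needs $d^2\le\sqrt n/d$. It would be interesting to know whether the square root remains a nearly optimal link beyond that point.
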